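# Computational limits of likelihood inference in theme dictionary models

Claude

*Autonomous unpublished manuscript*

**Summary.** In the theme dictionary model of Deng, Geng and Liu, a basket is the sum of independently selected item sets, called themes. Likelihood methods for this model are powerful but costly, and we ask how much of their power can be kept in polynomial time. Our lower bounds assume the standard conjecture that learning parity with noise is hard. Consider at most $N$ themes of at most $L$ items each, with $L\geqslant3$ fixed and selection probabilities bounded away from 0 and 1. We construct pairs of dictionaries that the likelihood ratio separates with a bounded number of baskets, whereas every polynomial time test needs order $N^{L+1}$ baskets. The exponent is exact, because a cumulant method recovers every such dictionary from that many baskets. For $L=2$ there is no gap in testing. A gap also occurs in estimation. For $L=3$ and probabilities in $[1/4,3/4]$, maximum likelihood reaches total variation error $N^{-\gamma}$, $0<\gamma\leqslant1/2$, with $O(N^{1+2\gamma}\log N)$ baskets, while the best polynomial time estimator with values in the model needs order $N^4$. Finally, for some dictionaries with at most three items per theme, the E-step cannot be approximated in polynomial time even on typical baskets without repeated items.

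*Keywords*: Computational lower bound; Cumulants; EM algorithm; Learning parity with noise; Market basket analysis; Sample complexity

## 1. Introduction

A shopping basket records which items were bought, but not which of them were bought for the same reason. The theme dictionary model (TDM) of Deng *et al.* (2014) treats this grouping as missing data. Each theme in a dictionary enters the basket independently, and only the total count of each item is seen. Deng *et al.* proved that the dictionary is identifiable, and found in simulations and applications that likelihood methods detect patterns that co-occurrence counting misses. The likelihood, however, is a sum over all partitions of a basket into themes. They approximated the required sums by sequential Monte Carlo sampling and recommended the model for small baskets.

One might hope that a better algorithm would carry the advantage of the likelihood over to large baskets. We show that, under a standard computational assumption, no algorithm does so for all dictionaries. We also find the exact order of the sample size that polynomial time tests require.

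A small example shows the source of the difficulty. Take the dictionaries
$$\{AB,\ AC,\ BC\}\qquad\text{and}\qquad\{A,\ B,\ C,\ ABC\},$$
with all probabilities equal to $1/2$. The item counts have the same moments up to order 3. Yet the basket size is always even under the first dictionary, and is odd half of the time under the second. We shall add the same collection of about $N/2$ themes to both. The added themes make fourth-order cumulants so noisy that order $N^4$ baskets are needed to see a difference. They preserve the information about parity, but only in encrypted form. The likelihood ratio can read this information and a polynomial time method cannot.

Table 1 summarizes the results on sample size.

**Table 1.** Numbers of baskets for dictionaries of at most $N$ themes with at most $L$ items each†

| *Task* | *Unlimited computing* | *Polynomial time* |
|---|---|---|
| Testing, $L=2$, any two models | Likelihood ratio test is optimal | Same risk, to any fixed tolerance |
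| Testing, fixed $L\geqslant3$, the pairs of Section 4 | $O(1)$ | $\Theta(N^{L+1})$ |
| Fitting, $L=3$ | $O(N^{1+2\gamma}\log N)$ | $\Theta(N^4)$ |
| Fitting, fixed $L\geqslant4$ | $O(N^{1+2\gamma}\log N)$ | $\Omega(N^L)$ |
| Fitting, no bound on $L$ | $O(N^{2+2\gamma})$ | Impossible |

†Lower bounds use assumption 1. Fitting means returning a TDM within total variation distance $N^{-\gamma}$ of the truth, where both models have at most $N$ themes and probabilities in $[1/4,3/4]$.

Gaps between statistical and computational sample sizes have been established, under various assumptions, for sparse principal components (Berthet and Rigollet, 2013), Gaussian mixtures (Bruna *et al.*, 2021) and cumulant tensors (Tang *et al.*, 2026). Closest in method are Decatur *et al.* (1999) and Servedio (2000), who built learning problems whose examples carry cryptographically protected hints. We borrow that idea. Their concept classes were designed for the purpose, whereas here the model is given. Its only operation is to add independently chosen small sets, and the resulting integer counts leak information about anything that we try to hide. To obtain the exact exponent we must control this leakage over $N^{L+1}$ baskets.

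The earlier evidence that we know of on the difficulty of partitioning a basket is of two kinds. Worst-case hardness follows from covering problems; see Fowkes and Sutton (2015) for a related model. It says nothing about baskets drawn from the model. For random planted matchings, Adomaityte *et al.* (2022) used methods from statistical physics to find a regime in which belief propagation fails once edges have three vertices. Our dictionaries are specially constructed, but our bounds concern typical data and all polynomial time algorithms.

Section 2 gives the model and the assumption. Section 3 states the upper and lower bounds on sample size, and Section 4 constructs the hard dictionaries. Section 5 treats Monte Carlo approximation of the E-step, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2. Theme dictionary model and a computational assumption

We take a *theme* $\alpha$ to be a non-empty set of items, identified with its indicator vector. A model $(\mathcal D,\boldsymbol\theta)$ consists of a dictionary $\mathcal D$ of distinct themes and their probabilities. It generates the basket
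$$O=\sum_{\alpha\in\mathcal D}I_\alpha\,\alpha,\qquad I_\alpha\sim\text{Bernoulli}(\theta_\alpha)\ \text{independently}.\tag{1}$$
This is the model $\mathrm{TDM}(\mathcal M_B,\mathcal T)$ of Deng *et al.* (2014), who also allow multisets as themes. A basket can contain an item more than once. We put $\theta_\alpha=0$ for $\alpha\notin\mathcal D$.

Let $\mathfrak D(N,L,\delta)$ be the class of models on $N$ given items with at most $N$ themes, each of size at most $L$ and with probability in $[\delta,1-\delta]$. Limits are taken as $N\to\infty$. Positive constants $c$ and $C$ may depend on fixed parameters such as $L$ and $\delta$, and may change from line to line.

We write TV for total variation distance and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}\leqslant H$, that $H^2$ is subadditive over products and that neither distance increases when the same randomized map is applied to both laws.

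Let $\kappa_s(\theta)$ be the cumulant of order $s$ of Bernoulli($\theta$), so that
$$\kappa_1(\theta)=\theta,\qquad\kappa_{s+1}(\theta)=\theta(1-\theta)\,\kappa_s'(\theta).$$
By Rolle's theorem and induction, for $s\geqslant2$ the polynomial $\kappa_s$ has degree $s$ and has $s$ simple zeros in $[0,1]$, including both end points. Hence

(a) $\kappa_s$ and $\kappa_{s+1}$ have no common zero in $(0,1)$, and

(b) $\kappa_s$ has a zero in $(0,1)$ when $s\geqslant3$; by symmetry, $1/2$ is such a zero when $s$ is odd.

We call a randomized procedure *efficient* if its running time is polynomial in $N$. In particular, it reads polynomially many baskets. Our reductions sample only from distributions that can be simulated with exponentially small error, and we ignore that error.

*Assumption 1* (learning parity with noise). Let $m=64k$. Let $A\in\mathbb F_2^{m\times k}$ and $s\in\mathbb F_2^k$ be uniform, and let $e\in\mathbb F_2^m$ have Bernoulli(1/4) entries, all independently. For every family of circuits of size polynomial in $k$, the advantage in distinguishing $(A,As+e)$ from $(A,u)$, with $u$ uniform and independent of $A$, decays faster than every power of $1/k$.

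This is a standard assumption in cryptography, expressing the difficulty of decoding random linear codes (Blum *et al.*, 1993; Applebaum *et al.*, 2009). Some unproved assumption is needed. If P = NP, the likelihood can be approximated efficiently by the method of Stockmeyer (1983).

## 3. Statistical inference in polynomial time

### 3.1. A cumulant method for theme discovery

We first give the benchmark that our lower bound will match. It combines Möbius inversion of cumulants, used by Smith *et al.* (2020) in network tomography, with the roots-of-unity formula for cumulants of Good (1975). Carry out steps 1–3 for both $r=L$ and $r=L+1$.

*Step 1*: form $\lfloor n/r\rfloor$ disjoint groups of $r$ baskets. For each group $O_1,\ldots,O_r$, compute the vector $Z=\sum_{l=1}^r\omega^lO_l$, where $\omega=\exp(2\pi\mathrm i/r)$.

*Step 2*: for each set $\beta=\{j_1<\dots<j_b\}$ with $1\leqslant b\leqslant L$, compute $Z^{[\beta]}=Z_{j_1}^{r-b+1}Z_{j_2}\cdots Z_{j_b}$.

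*Step 3*: for each non-empty $\alpha$ of size at most $L$, let $\bar V_{r,\alpha}$ be the average over groups of
$$V_{r,\alpha}=\frac1r\sum_{\beta\supseteq\alpha,\ |\beta|\leqslant L}(-1)^{|\beta|-|\alpha|}Z^{[\beta]}.$$

*Step 4*: put $\alpha$ in $\hat{\mathcal D}$ if $\max_r|\bar V_{r,\alpha}|>\lambda/2$, where
$$\lambda=\min_{\delta\leqslant\theta\leqslant1-\delta}\max\{|\kappa_L(\theta)|,|\kappa_{L+1}(\theta)|\}>0.$$

*Theorem 1.* Fix $L\geqslant2$ and $\delta>0$, and let $n\geqslant L+1$. The method uses $O(nN^L)$ arithmetic operations. For every model in $\mathfrak D(N,L,\delta)$,
$$E\sum_\alpha|\bar V_{r,\alpha}-\kappa_r(\theta_\alpha)|^2\leqslant\frac{CN^r}{n},\qquad P(\hat{\mathcal D}\neq\mathcal D)\leqslant\frac{CN^{L+1}}n.\tag{2}$$

### 3.2. Choosing between two known dictionaries

Suppose now that two models are given in full and that one of them generated the data. The *risk* of a test is the sum of its two error probabilities. When the pair of models is drawn at random, the test is told the pair and its risk is averaged over the draw.

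*Theorem 2.* Fix $L\geqslant3$. There are constants $\delta_L,\rho>0$, with $\delta_L=1/4$ for odd $L$, and an efficient procedure that draws two models in $\mathfrak D(N,L,\delta_L)$ with different dictionaries, such that the following hold.

(a) For each fixed $n$, the likelihood ratio test based on $n$ baskets has risk at most $(1-\rho)^n+o(1)$.

(b) Under assumption 1, every efficient test based on $n$ baskets has risk at least
$$1-C\,(n/N^{L+1})^{1/2}-o(1).$$

By theorem 1, the exponent $L+1$ cannot be increased. On these pairs, an efficient test that knows both candidates needs as many baskets, in order of magnitude, as the cumulant method that knows neither. The condition $L\geqslant3$ is also necessary.

*Proposition 1.* Fix $\delta>0$. For any two models in $\mathfrak D(N,2,\delta)$, there is a test whose risk exceeds that of the likelihood ratio test by at most $\varepsilon$ and whose running time is polynomial in $N$, $n$ and $1/\varepsilon$.

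Proposition 1 is an application of known algorithms for matchings. We derive it from Jerrum and Sinclair (1989). One could also use the recent approximation scheme for perfect matchings in general graphs (OpenAI, 2026; Liu and Meng, 2026).

### 3.3. Fitting an unknown dictionary

The gap persists when the likelihood method has no prior knowledge of the dictionary. Fix $0<\gamma\leqslant1/2$. We say that an estimator *fits* a class if, for every true model in the class, with probability at least 0.9 it returns a member of $\mathfrak D(N,N,1/4)$ whose basket distribution is within TV distance $N^{-\gamma}$ of the truth. The fitted themes may have any size.

*Theorem 3.* Fix $L\geqslant3$. The following hold for large $N$.

(a) Maximum likelihood over $\mathfrak D(N,L,1/4)$ fits that class when $n\geqslant CN^{1+2\gamma}\log N$.

(b) Under assumption 1, an efficient estimator that fits $\mathfrak D(N,L,1/4)$ needs $n\geqslant cN^L$. If $L$ is odd, it needs $n\geqslant cN^{L+1}$.

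(c) Some efficient estimator fits $\mathfrak D(N,3,1/4)$ with $O(N^4)$ baskets.

(d) Maximum likelihood over $\mathfrak D(N,N,1/4)$ fits that class with $O(N^{2+2\gamma})$ baskets. Under assumption 1, no efficient estimator fits it.

Part (b) does not follow directly from theorem 2, because it might be hard to tell which of the two candidates a fitted model is close to. The proof shows that an accurate fit must reproduce the themes that perform the encryption. Simulating from the fitted model then exposes the hidden bits.

## 4. Construction of the hard dictionaries

Fix $\theta_*\in(0,1)$. From now on, except in the proof of theorem 1, let $r=L+1$ if $\kappa_L(\theta_*)=0$ and $r=L$ otherwise.

### 4.1. Even and odd themes

Call items $1,\ldots,L$ the *signal items*. The dictionary $\mathcal D_0$ will contain their non-empty subsets of even size, and $\mathcal D_1$ their subsets of odd size, all with probability $\theta_*$. This pair of set systems is classical; see, for example, Naor and Shamir (1994).

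Let $U^{(h)}\in\mathbb Z^L$ be the contribution of these themes under $\mathcal D_h$. The cumulant-generating functions of $U^{(0)}$ and $U^{(1)}$ differ by
$$\sum_{s\geqslant1}\frac{\kappa_s(\theta_*)}{s!}\sum_{\alpha\subseteq\{1,\ldots,L\}}(-1)^{|\alpha|}\Big(\sum_{j\in\alpha}t_j\Big)^s.$$
The inner sum vanishes for $s<L$, because each monomial of degree $s$ omits some variable. Hence $U^{(0)}$ and $U^{(1)}$ have the same moments of every total order below $r$. However, $\sum_jU^{(0)}_j$ is always even, whereas $\sum_jU_j^{(1)}$ is odd with probability
$$\rho=\{1-(1-2\theta_*)^{2^{L-1}}\}/2>0.$$

Even-valued noise leaves this parity intact. The next lemma shows that a bounded number of additional fair bits is enough to conceal it.

*Lemma 1.* Let $T=2^L$. Let $W$ be independent of $U^{(h)}$, with $L$ independent co-ordinates, each distributed as the independent sum $\text{Bin}(T,\frac12)+2\,\text{Bin}(K,\frac12)$. Then the laws $q_h$ of $U^{(h)}+W$ satisfy $H^2(q_0,q_1)\leqslant CK^{-r}$.

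### 4.2. Even-valued noise

A *triangle* at item $j$ consists of the themes $\{j,u\}$, $\{j,v\}$ and $\{u,v\}$, each with probability $1/2$. Here $u$ and $v$ are *private* items that occur in no other theme.

The counts of $u$ and $v$ determine all three indicators unless both counts equal 1. That case has probability $1/4$, and the triangle then contributes 0 or 2 to item $j$ with equal probability. In every case, its contribution to $j$ has the same parity as the sum of the two private counts.

A *fan of order $K$* at $j$ is a set of $8K$ triangles at $j$. Given its private counts, its contribution to $j$ is
$$\text{a known integer}+2\,\text{Bin}(K',\tfrac12),\qquad K'\sim\text{Bin}(8K,\tfrac14),\tag{3}$$
where $K'$ is also known. By Hoeffding's inequality, $P(K'<K)\leqslant\exp(-K/4)$.

### 4.3. Hiding one bit

We now add to a signal item a fair bit that the basket determines but that no efficient method can predict. We use the commitment scheme of Jain *et al.* (2012), together with the copying device by which Applebaum *et al.* (2009) make each input of a linear map affect only three outputs.

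Let $m=64k$, and let $G$ be a uniform $m\times(k+1)$ binary matrix with columns numbered $0,\ldots,k$. A *block* attached to signal item $j$ has its own *check items* $c_{li}$ and $g_i$, for $0\leqslant l\leqslant k$ and $1\leqslant i\leqslant m$. It has the themes in Table 2, and a fan of order $k^8$ at every check item. The *block items* are the check items and the private items of these fans.

**Table 2.** Themes of a block, apart from its fans

| *Theme* | *Probability* | *Indicator* |
|---|---|---|
| $\{c_{01},j\}$ | $1/2$ | $x_{00}$ |
| $\{c_{l1}\}$, for $1\leqslant l\leqslant k$ | $1/2$ | $x_{l0}$ |
| $c_{li}$, together with $c_{l,i+1}$ if $i<m$ and $g_i$ if $G_{il}=1$ | $1/2$ | $x_{li}$ |
| $\{g_i\}$ | $1/4$ | $e_i$ |

The block adds $R=x_{00}$, its *hidden bit*, to the count of $j$. Put
$$x=(x_{00},\ldots,x_{k0})^{\mathrm T},\qquad y=Gx+e\pmod 2.$$
Let $X_c$ be the contribution of the themes in Table 2 to check item $c$. Modulo 2,
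$$X_{c_{li}}\equiv d_{li}:=x_{l,i-1}+x_{li},\qquad X_{g_i}\equiv y_i+\sum_lG_{il}(d_{l1}+\dots+d_{li}).\tag{4}$$
The $d_{li}$ are independent fair bits, and are independent of $(x,e)$. Thus the parities of the $X_c$ are equivalent to $y$ together with independent noise. They can be read from the basket, since the parity contributed by each fan is known.

To *decode* the block, search for a vector $x'$ such that $y+Gx'$ has Hamming weight at most $3m/8$, and return the first one found, or 0 if there is none. This returns $x$ on the event
$$\mathcal E=\{\mathrm{wt}(e)\leqslant3m/8,\ \ \mathrm{wt}(e+Gz)>3m/8\ \text{for all }z\neq0\}.$$
For $z\neq0$ the vector $e+Gz$ is uniform. Hoeffding's inequality therefore gives, for large $k$,
$$P(\mathcal E^c)\leqslant2^{k+1}\exp(-m/32)\leqslant\exp(-k).\tag{5}$$

The integer counts reveal slightly more than the parities in (4). Following an idea of Duc *et al.* (2014), we represent this small leakage as an occasional complete disclosure.

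*Lemma 2.* For large $k$, a block can be simulated in polynomial time as follows. Independently of the indicators in Table 2, it is first declared *sealed*, with probability at least $1/2$, or unsealed. If it is sealed, the counts of all its block items are computed from $G$, $y$ and random numbers that are independent of $(x,e)$.

### 4.4. Assembling the dictionaries

Fix $0<\gamma\leqslant1/2$, and set
$$k=\lfloor N^{\gamma/100}\rfloor,\qquad K=\lfloor N/(50L)\rfloor.$$
To each signal item attach one fan of order $K$ and $k$ blocks, all blocks using the same $G$. Adding the even themes gives $\mathcal D_0$, and adding the odd themes gives $\mathcal D_1$. Each dictionary has $24KL+O(k^{11})$ themes and uses $16KL+O(k^{11})$ items. Both numbers are below $N$ when $N$ is large.

Let $\Phi(O)$ be the sum, modulo 2, of the counts of the signal items, the private counts of the $L$ fans at these items, and all the decoded hidden bits. Whenever every block is decoded correctly,
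$$\Phi(O)\equiv\sum_jU^{(h)}_j\pmod 2.\tag{6}$$
So a few baskets distinguish the two models if decoding is affordable.

*Proposition 2.* Under assumption 1, every efficient test between these two models has risk at least $1-C(n/N^r)^{1/2}-o(1)$.

## 5. Limits of Monte Carlo approximation

Both fitting algorithms of Deng *et al.* (2014) require the posterior probabilities
$$f(\alpha|O)=E(I_\alpha|O,\mathcal D,\boldsymbol\theta).$$
Their theorem 3 analyses one step of sequential rejection control sampling, started from the exact preceding distribution, as the number of particles grows. The next result rules out a general polynomial time guarantee for the complete sampler or any replacement. It applies to binary baskets, as in most market basket data.

*Theorem 4.* There are an efficiently generated random model, with at most three items per theme, and an efficient rule that selects a theme $\alpha=\alpha(O)$ from a basket drawn from that model, with the following properties.

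(a) With probability $1-o(1)$, the basket has no repeated item.

(b) $\min\{f(\alpha|O),1-f(\alpha|O)\}\to0$ in probability.

(c) Under assumption 1, every estimate $\hat f$ computed efficiently from the model and the basket satisfies $E|\hat f-f(\alpha|O)|\geqslant\frac12-o(1)$.

The basket thus settles whether this theme was used, but no efficient approximation does asymptotically better than the constant $1/2$.

## 6. Discussion

Under assumption 1, the computational bottleneck of the TDM cannot be removed in general, and it has a statistical cost. For testing, that cost first appears with themes of three items, and the largest sample size that it can force has exact order $N^{L+1}$. Any general guarantee that a fast algorithm matches the likelihood must therefore restrict the dictionary or the baskets further.

The hard dictionaries are artificial and their baskets are long, so the results do not conflict with the success of the TDM on sentences and titles. Theorems 2 and 3 also use baskets with repeated items, although theorem 4 does not. It would be useful to determine the loss in sample size for binary baskets and for randomly chosen dictionaries.

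Two questions on fitting remain. We have matched the lower bound of theorem 3 only for $L=3$. Our proof also needs an error of $N^{-\gamma}$, for arbitrarily small $\gamma>0$, and a fitted model within the stated class. We do not know whether the gap holds for constant error or for arbitrary estimates of the distribution.

## Appendix A

### A.1. Proof of theorem 1

Write $Z=\sum_{\alpha\in\mathcal D}\zeta_\alpha\alpha$, where $\zeta_\alpha=\sum_l\omega^lI_{\alpha,l}$. The $\zeta_\alpha$ are independent and $|\zeta_\alpha|\leqslant r$. A cyclic shift of the baskets shows that $\omega\zeta_\alpha$ has the same law as $\zeta_\alpha$. Hence $E(\zeta_\alpha^a\bar\zeta_\alpha^b)=0$ unless $a\equiv b\pmod r$.

The cumulant of order $s$ of $\zeta_\alpha$ is $\kappa_s(\theta_\alpha)\sum_l\omega^{ls}$. This vanishes for $s<r$, so $E(\zeta_\alpha^r)=r\kappa_r(\theta_\alpha)$. Among monomials of degree $r$ in the $\zeta_\alpha$, only pure powers can have non-zero mean. Therefore
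$$E(Z^{[\beta]})=r\sum_{\alpha'\supseteq\beta}\kappa_r(\theta_{\alpha'}),$$
and inclusion–exclusion gives $E(V_{r,\alpha})=\kappa_r(\theta_\alpha)$.

Two distinct monomials of degree $r$ are uncorrelated. If both are pure powers, they are independent. Otherwise their exponents differ modulo $r$ in some variable, so their mixed moment and at least one of their means vanish.

Now expand
$$V_{r,\alpha}=\sum_{(\alpha_1,\ldots,\alpha_r)\in\mathcal D^r}h_\alpha(\alpha_1,\ldots,\alpha_r)\,\zeta_{\alpha_1}\cdots\zeta_{\alpha_r}.$$
A given tuple occurs in $Z^{[\beta]}$ only if the successive item indices of that product lie in $\alpha_1,\ldots,\alpha_r$. This holds for at most $L^r$ sets $\beta$, and each $\beta$ has at most $2^L$ subsets. So $\sum_\alpha|h_\alpha(\alpha_1,\ldots,\alpha_r)|\leqslant2^LL^r$. Each monomial corresponds to at most $r!$ tuples and has variance at most $r^{2r}$. Consequently
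$$\sum_\alpha\mathrm{var}(V_{r,\alpha})\leqslant r!\,r^{2r}\sum_{\mathcal D^r}\sum_\alpha h_\alpha^2\leqslant CN^r.$$

Averaging over groups gives the first bound in (2). If all errors are below $\lambda/2$ then $\hat{\mathcal D}=\mathcal D$, so Markov's inequality gives the second. There are $O(N^L)$ pairs $\alpha\subseteq\beta$, which gives the operation count.

### A.2. Proof of proposition 1

We use a weighted form of the construction of Tutte (1954). Fix a model and $0<\eta<1$. Given a basket with counts $o_j$, form a graph with $o_j$ *tokens* for each item $j$ and one *port* $(\alpha,j)$ for each $j\in\alpha\in\mathcal D$.

Join each port to all tokens of its item. These edges have weight $\theta_\alpha$ at the first port of $\alpha$ and weight 1 at the second port, if there is one. Join the two ports of a pair theme by an edge of weight $1-\theta_\alpha$. An unmatched vertex has weight $\eta$, except that an unmatched port of a singleton theme has weight $1-\theta_\alpha$.

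Let $M(o)$ be the total weight of all matchings divided by $\prod_jo_j!$. Summing over the states of the ports gives
$$\sum_oM(o)z^o=\exp\Big(\eta\sum_jz_j\Big)\prod_{\alpha=\{i\}}(1-\theta_\alpha+\theta_\alpha z_i)\prod_{\alpha=\{i,j\}}\{1-\theta_\alpha+(\eta+\theta_\alpha z_i)(\eta+z_j)\}.$$
At $\eta=0$ this is the generating function of the basket. Hence $M(o)\geqslant P(o)$ and $\sum_oM(o)\leqslant\exp(4N\eta)$.

Jerrum and Sinclair (1989) showed that the total weight of all matchings in an edge-weighted graph can be approximated within a factor $1+\eta$, with failure probability at most $\eta$. Their running time is polynomial in the size of the graph, $1/\eta$, the edge weights and their reciprocals. Our vertex weights can be absorbed into the edge weights, so this result applies to $M(o)$.

Approximate $\prod_iM(O_i)$ under each of the two models, and choose the model with the larger value. When all approximations succeed, the rejected model has likelihood at most $(1+\eta)^{2n}$ times the smaller of the two exact products. Summing over samples bounds the risk by
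$$(1+\eta)^{2n}\Big[\sum\min(P_0^n,P_1^n)+2\{\exp(4nN\eta)-1\}\Big]+4n\eta.$$
The sum of minima is the risk of the likelihood ratio test. Take $\eta$ to be a small multiple of $\varepsilon/(nN)$.

### A.3. Proofs of lemmas 1 and 2

Write $b_K$ for the mass function of $\text{Bin}(K,\frac12)$.

*Proof of lemma 1.* We may assume that $K$ is large. Let $\Delta_a(i)$ be the coefficient of $w^i$ in $\{(w-1)/2\}^a\{(1+w)/2\}^K$. We use the classical norm identity for Krawtchouk polynomials,
$$\sum_i\frac{\Delta_a(i)^2}{b_{K+a}(i)}=\binom{K+a}{a}^{-1}.\tag{7}$$
To check it, take fair bits $\xi_1,\ldots,\xi_{K+a}$. The ratio $\Delta_a(i)/b_{K+a}(i)$ is the conditional mean of $\prod_{l\leqslant a}(2\xi_l-1)$ given $\sum\xi_l=i$. By symmetry, this is the average of all $\binom{K+a}{a}$ such products, and these products are orthonormal.

The generating functions of $U^{(0)}$ and $U^{(1)}$ have degree at most $T$ in each variable. Since their moments agree below order $r$, their difference is a fixed linear combination of terms
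$$\prod_j(z_j-1)^{a_j},\qquad 0\leqslant a_j\leqslant T,\quad\sum_ja_j\geqslant r.$$
Multiplying by the generating function of $W$ turns each factor $(z-1)^a$ into
$$\Big(\frac{1+z}2\Big)^{T-a}\Big(\frac{z^2-1}2\Big)^a\Big(\frac{1+z^2}2\Big)^K.$$
The coefficient of $z^o$ in this expression has absolute value at most $\sum|\Delta_a(i)|$, where the sum is over $|i-\lfloor o/2\rfloor|\leqslant T$.

Since $P(U^{(0)}=0)$ is a positive constant,
$$q_0(o)\geqslant c\prod_jb_K(\lfloor o_j/2\rfloor).$$
Let $\Omega$ be the set of $o$ for which every $\lfloor o_j/2\rfloor$ lies in $[K/4,3K/4]$. Successive binomial probabilities have bounded ratios near this range. So, for $o\in\Omega$, $a\leqslant T$ and $|i-\lfloor o_j/2\rfloor|\leqslant T$, we have $b_{K+a}(i)\leqslant Cb_K(\lfloor o_j/2\rfloor)$. The Cauchy–Schwarz inequality and (7) now give
$$\sum_{o\in\Omega}\frac{\{q_0(o)-q_1(o)\}^2}{q_0(o)}\leqslant C\sum_{(a_j)}\prod_j\binom{K+a_j}{a_j}^{-1}\leqslant CK^{-r}.$$
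This bounds the contribution of $\Omega$ to $H^2$. The remaining contribution is at most $q_0(\Omega^c)+q_1(\Omega^c)\leqslant C\exp(-cK)$.

*Proof of lemma 2.* Each check item lies in at most $k+2$ of the themes in Table 2, so $h_c=\lfloor X_c/2\rfloor\leqslant k$. First draw the private counts of its fan. If $K'\geqslant k^8$ in (3), the count of $c$ has the form
$$\text{a known integer}+2\,\text{Bin}(K'-k^8,\tfrac12)+(X_c\bmod2)+2(h_c+B),$$
where $B$ is independent with mass function $b=b_{k^8}$.

Put $b_*(i)=\min_{0\leqslant h\leqslant k}b(i-h)$. By unimodality, the TV distance between $b$ and its unit shift is $\max b\leqslant k^{-4}$. Telescoping over the $k$ shifts gives $\sum_ib_*(i)\geqslant1-k^{-3}$.

We can therefore generate $h_c+B$ in two branches. With probability $\sum b_*$, draw it from the normalized $b_*$. Otherwise draw it from the normalized remainder $b(\cdot-h_c)-b_*$. The choice of branch does not depend on $h_c$.

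Declare the block sealed if every check item has $K'\geqslant k^8$ and takes the first branch. There are $O(k^2)$ check items, so this has probability $1-O(1/k)$. In a sealed block, the counts depend on the indicators in Table 2 only through the parities $X_c\bmod2$. By (4), these can be generated from $G$, $y$ and fresh fair bits $d_{li}$.

### A.4. Proofs of proposition 2 and theorem 2

Define an *ideal experiment* by generating all blocks as in lemma 2, but replacing $y$ in every sealed block of every basket by an independent uniform vector.

We first show that an efficient test cannot distinguish the real experiment from the ideal one, under either hypothesis. Suppose that we are given $A$ and vectors $y_1,\ldots,y_J$, with $J=nLk$. Draw a uniform column $a$ and put $G=(a,A)$. Simulate $n$ baskets, generating unsealed blocks and all other themes according to the model. If the $t$th block is sealed, draw its hidden bit $R$ and use $y=Ra+y_t$.

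If $y_t=As_t+e_t$ with independent $(s_t,e_t)$, this is the real experiment. If the $y_t$ are independent and uniform, it is the ideal experiment. Replace the $y_t$ one at a time, noting that all the other vectors can be generated from $A$. Since $N$, $J$ and the running time are polynomial in $k$, assumption 1 shows that the acceptance probability of the test changes by $o(1)$ in total.

We next bound the information in one ideal basket, for fixed $G$. Reveal the counts of all non-signal items, which blocks are sealed, and the hidden bits of the unsealed blocks. This information has the same law under both hypotheses and is independent of $U^{(h)}$. Given it, the hidden bits of the sealed blocks are independent and fair. Apart from known shifts, the signal counts are therefore
$$U^{(h)}_j+\text{Bin}(t_j,\tfrac12)+2\,\text{Bin}(K_j',\tfrac12),\qquad1\leqslant j\leqslant L,$$
with independent binomial terms, where $t_j$ is the number of sealed blocks at $j$.

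Except with probability $C\exp(-ck)+L\exp(-K/4)=o(N^{-r})$, we have $t_j\geqslant T$ and $K'_j\geqslant K$ for all $j$. The counts are then those of lemma 1 plus independent noise. Averaging over the revealed information shows that the two ideal basket laws satisfy $H^2\leqslant CN^{-r}$. Given $G$, the baskets are independent, so the two ideal samples are within TV distance $C(n/N^r)^{1/2}$. This proves proposition 2.

For theorem 2, take $\gamma=1/2$ and let $\theta_*$ be a zero of $\kappa_L$ in $(0,1)$, equal to $1/2$ when $L$ is odd. Put $\delta_L=\min(1/4,\theta_*,1-\theta_*)$. Part (b) is proposition 2.

For part (a), choose $\mathcal D_1$ if some basket has $\Phi=1$. By (5) and (6), this test has risk at most $(1-\rho)^n+2nLk\exp(-k)$. The likelihood ratio test does at least as well for every $G$.

### A.5. Proof of theorem 3

*Part (a).* Round the fitted probabilities to a grid in $[1/4,3/4]$ with spacing of order, and at most, $1/(nN)$. This moves the basket law by at most $1/n$ in TV distance. It reduces the sample likelihood by a factor of at most $\{1+4/(nN)\}^{nN}\leqslant\exp(4)$. The rounded estimate therefore has likelihood ratio at least $\exp(-4)$ against the truth $P$.

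For a fixed grid model $Q$ with $\mathrm{TV}(P,Q)\geqslant N^{-\gamma}/2$, apply Markov's inequality to the square root of the likelihood ratio. The ratio reaches $\exp(-4)$ with probability at most
$$\exp(2)\{1-H^2(P,Q)/2\}^n\leqslant\exp(2-nN^{-2\gamma}/8).$$
There are at most $\exp\{CN\log(nN)\}$ grid models, and a union bound completes the proof.

*Part (b).* Use the construction of Section 4 with $\theta_*=1/2$. Then $\rho=1/2$ and $r\geqslant L$, with $r=L+1$ for odd $L$. Let $\mathcal B$ be the set of all block items. The *trace* of a theme is its intersection with $\mathcal B$. For large $N$, at most $k^{12}$ true themes have non-empty traces, and these traces are distinct.

*Lemma 3.* Suppose that a model in $\mathfrak D(N,N,1/4)$ is within TV distance $k^{-100}$ of one of the two constructed models. For large $N$, the two have the same non-empty traces, counted with multiplicity, and the corresponding probabilities differ by $O(k^{-8})$.

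*Proof.* True counts in $\mathcal B$ never exceed $k^{12}$. If an item of $\mathcal B$ belonged to $d>8k^{12}$ fitted themes, Chebyshev's inequality would make its count exceed $d/8$ with probability at least $1-16/d$. This contradicts the TV bound. So counts in $\mathcal B$ are at most $8k^{12}$ under both laws, and their joint cumulants of order at most 4 differ by $O(k^{48-100})=O(k^{-52})$.

The covariance of two counts is the sum of $v_\alpha=\theta_\alpha(1-\theta_\alpha)$ over the themes containing both items. Such a sum is 0, lies in $[3/16,1/4]$ or is at least $3/8$, according as it has zero, one or several terms. Each pair in $\mathcal B$ belongs to at most one true theme, and hence to the same number of fitted themes.

Join two items of $\mathcal B$ if they share a theme. A private item has two neighbours, the $g_i$ are mutually non-adjacent and the $c_{li}$ induce disjoint paths. This graph has no clique of size 4, so fitted traces have at most three items.

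For three distinct items of $\mathcal B$, consider the fourth-order joint cumulant with the first item repeated. It is 0 if no theme contains all three, and otherwise it is $v_\alpha(1-6v_\alpha)\leqslant-3/128$. So the traces of size 3 agree. The traces of size 2 are the remaining edges of the graph, and they also agree. The corresponding values of $v_\alpha$ differ by $O(k^{-52})$.

Subtract these values from the variance of each count. The remainder is the sum of $v_\alpha$ over singleton traces at that item, and it agrees to $O(k^{-40})$. The same three cases show that the singleton traces agree in multiplicity.

Every true trace except the $\{g_i\}$ has probability $1/2$. Since $(\theta-\frac12)^2=\frac14-\theta(1-\theta)$, its fitted probability is $\frac12+O(k^{-20})$. Subtracting these probabilities from the mean count of $g_i$ shows that the trace $\{g_i\}$ has fitted probability $\frac14+O(k^{-8})$. This proves the lemma.

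We now turn an estimator into a test. By (5) and Markov's inequality, with probability $1-o(1)$ the matrix $G$ satisfies $P(\mathcal E^c|G)\leqslant\exp(-k/2)$. Fix such a $G$. Suppose that the fitted law $\hat P$ is within $N^{-\gamma}\leqslant k^{-100}$ of the law under $\mathcal D_h$. By (6),
$$\hat P(\Phi=1)=h/2+o(1).$$

Label the fitted indicators by their traces, using lemma 3. Equations (4) then hold for baskets simulated from $\hat P$. The joint law of the $Lkm=O(k^2)$ indicators $e_i$ is within TV distance $O(k^{-6})$ of the true one. Hence $\mathcal E$ holds in every block with probability $1-o(1)$. On that event, each decoded hidden bit equals the indicator of the fitted theme with trace $\{c_{01}\}$ in its block.

When we simulate from $\hat P$, we see these indicators. We can therefore compute $\Phi$ without decoding, with error probability $o(1)$. Simulate $N$ baskets, and choose $h=1$ if more than a quarter of the computed values are 1. If the fitted model lacks the required traces, choose arbitrarily. This test is efficient and has risk at most $0.2+o(1)$. Proposition 2 gives $n\geqslant cN^r$.

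*Part (c).* Compute $\hat{\mathcal D}$ as in theorem 1. For $\alpha\in\hat{\mathcal D}$, choose $\hat\theta_\alpha\in[1/4,3/4]$ so that $\kappa_3(\hat\theta_\alpha)$ is closest to $\mathrm{Re}(\bar V_{3,\alpha})$. On this interval $\kappa_3'(\theta)=1-6\theta(1-\theta)\leqslant-1/8$, so
$$|\hat\theta_\alpha-\theta_\alpha|\leqslant8|\bar V_{3,\alpha}-\kappa_3(\theta_\alpha)|.$$
If $\hat{\mathcal D}=\mathcal D$, comparison of the laws of the indicators gives $H^2(\hat P,P)\leqslant C\sum_\alpha(\hat\theta_\alpha-\theta_\alpha)^2$. Let $n$ be a sufficiently large multiple of $N^4$. By (2), with probability at least 0.9 we have both $\hat{\mathcal D}=\mathcal D$ and $H^2\leqslant1/N\leqslant N^{-2\gamma}$.

*Part (d).* Without a bound on theme size, there are at most $\exp\{CN(N+\log n)\}$ grid models, so the proof of part (a) applies with $n$ of order $N^{2+2\gamma}$. An estimator with running time $O(N^a)$ reads $O(N^a)$ baskets. This contradicts part (b) for any $L>\max(a,2)$.

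### A.6. Proof of theorem 4

We first build a block in which themes have independent Poisson multiplicities. Take the themes in Table 2, with $j$ replaced by a new item $u$. Add the theme $\{u\}$ and, in place of the fans, the multiset $\{c,c\}$ for each check item $c$. The means are

(a) $1/2$ for $\{c_{01},u\}$ and for $\{u\}$,

(b) $\frac12\log2$ for each $\{g_i\}$,

(c) $k^{10}$ for each $\{c,c\}$, and

(d) $k$ for every other theme.

The count of $u$ is 1 with probability $\exp(-1)$. Given this event, the multiplicity $R$ of $\{c_{01},u\}$ is a fair bit. A Poisson variable with mean $\mu$ is odd with probability $\{1-\exp(-2\mu)\}/2$. So, up to an exponentially small error, the parities of the multiplicities have the joint law in Table 2. Thus (4) and (5) apply, and $R$ can be decoded with probability $1-o(1)$.

The count of a check item is $X_c+2Y_c$ with $Y_c\sim\text{Poisson}(k^{10})$, and $E(\sum_cX_c)=O(k^3)$. Shifting $Y_c$ by $h$ changes its law by at most $hk^{-5}$ in TV distance. Up to an error $O(k^{-2})$, jointly with $(G,R)$, the counts can therefore be replaced by $(X_c\bmod2)+2Y_c$. These can be generated efficiently from $G$ and $y$. By the replacement of $y$ in Appendix A.4, every efficient prediction of $R$ errs with probability at least $\frac12-o(1)$.

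Take $k$ such blocks on disjoint items, all with the same $G$. With probability $1-o(1)$, some block has exactly one occurrence of its item $u$, and we select the first such block. The preceding conclusions hold for it, because the other blocks can be simulated from $G$.

To obtain a TDM, replace each item by $k^{30}$ copies. Replace each theme of mean $\mu$ by all sets formed by choosing a copy of each of its items, with two distinct copies for $\{c,c\}$. Give these sets equal probabilities summing to $\mu$. The model has size polynomial in $k$, and
$$\sum_\alpha\theta_\alpha=O(k^{13}),\qquad\sum_\alpha\theta_\alpha^2=O(k^{13+10-30})=o(1).$$
Its indicators can thus be coupled to independent Poisson variables with the same means, with failure probability $o(1)$.

Up to a further error $o(1)$, the basket can now be generated by drawing the Poisson blocks and giving every occurrence of an item an independent uniform copy label. Two labels coincide with probability $O(k^{26-30})$, which proves part (a). The labels can be generated from the counts, so they do not help to predict $R$.

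Let $\alpha(O)$ be the singleton consisting of the observed copy of $u$ in the selected block, or an arbitrary theme if no block is selected. With probability $1-o(1)$, its indicator is $I=1-R$. Write $f=f(\alpha|O)$. The smallest possible error probability in predicting $I$ is $E\{\min(f,1-f)\}$. Decoding shows that this is $o(1)$, which proves part (b). It also gives $E|I-f|=2E\{f(1-f)\}=o(1)$.

Finally, we may assume that $\hat f\in[0,1]$. A Bernoulli($\hat f$) guess for $I$ is efficient and errs with probability $E|\hat f-I|$, so this quantity is at least $\frac12-o(1)$. The triangle inequality proves part (c).
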